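\documentclass[11pt]{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm,fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\aqc}{\alpha_{\mathrm{qc}}}
\DeclareMathOperator{\Aff}{Aff}

\begin{document}

\title{\bf Exceeding the Gilbert--Varshamov bound\\ with commuting-operator entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An error-correcting code is an independent set in the graph that joins strings of small Hamming distance.
For binary codes, the best known asymptotic rate is given by the Gilbert--Varshamov bound of the 1950s.
Bri\"et, Buhrman and Gijswijt [PNAS 110, 2013] showed that entanglement can increase the zero-error capacity of graphs that join strings at one particular distance.
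Here we treat the graphs of coding theory itself, in the commuting-operator model of entanglement.
For every alphabet size $k\geq 2$ and every $0<\delta<1-1/k$, we give protocols that correct any $\delta n/2$ errors in $n$ classical symbols with certainty, at an asymptotic rate strictly above the Gilbert--Varshamov rate.
For bits, the rate grows by a factor of at least $25/24$ when $1/3\leq\delta<1/2$, and the redundancy falls to at most $9/10+o(1)$ of its Gilbert--Varshamov value as $\delta\to0$.
We do not know whether finite-dimensional entanglement can do the same.
\end{abstract}

\section{Introduction}

A word of $n$ symbols travels from a sender to a receiver.
On the way an adversary, who sees the word, may change up to $\delta n/2$ of its symbols.
If the receiver must always recover the message, then no two messages may lead to the same corrupted word.
To express this with a graph, fix an alphabet of size~$k$ and let $H_{n,\delta}$ be the graph on the strings of length $n$ in which distinct strings are adjacent if their Hamming distance is at most~$\delta n$.
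An independent set in $H_{n,\delta}$ is a code that defeats the adversary.
Finding the exponential growth rate of the independence number $\alpha(H_{n,\delta})$ is a central problem of coding theory.

Choosing codewords greedily gives the bound of Gilbert~\cite{Gil52} and Varshamov~\cite{Var57}.
For bits and $0<\delta<1/2$, it reads
\[
\alpha(H_{n,\delta})\geq 2^{(1-h(\delta))n},
\]
where $h$ is the binary entropy function.
Over some large alphabets the codes of Tsfasman, Vl\u{a}du\c{t} and Zink~\cite{TVZ82} are exponentially larger than greedy ones.
For bits, to our knowledge, the exponent has never been improved (see~\cite{AG26} for a recent account), and it is often conjectured to be optimal.
Jiang and Vardy~\cite{JV04} gained a factor of order $n$ over the greedy code, and Vu and Wu~\cite{VW05} did so for other alphabets.
They used the fact that $H_{n,\delta}$ has exponentially fewer triangles than its degree would allow.
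As in the theorem of Ajtai, Koml\'os and Szemer\'edi~\cite{AKS80}, the gain is only the \emph{logarithm} of this shortage.

The sender and receiver may also hold entangled quantum systems, while the transmitted word remains classical.
Cubitt, Leung, Matthews and Winter~\cite{CLMW10} discovered that this can increase the number of messages that a channel carries without error.
Leung, Man\v{c}inska, Matthews, Ozols and Roy~\cite{LMMOR12} showed that it can increase the asymptotic rate as well.
Bri\"et, Buhrman and Gijswijt~\cite{BBG13} then found exponential gains for graphs defined by the Hamming metric, at lengths for which suitable primes and Hadamard matrices exist.
In their graphs, strings are adjacent when their distance is \emph{exactly} $(n+1)/2$.
This gives an orthonormal representation in dimension about~$n$, on which their protocol rests.

Their work suggests asking what entanglement does for the ordinary adversary, who can confuse strings at \emph{every} distance up to~$\delta n$.
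No low-dimensional representation is available here, because $H_{n,\delta}$ has exponentially large cliques.
There is also a ceiling.
Delsarte's linear programming bound~\cite{Del73}, and with it the bounds of McEliece, Rodemich, Rumsey and Welch~\cite{MRRW77}, remains valid with entanglement (see~\cite{CMRSSW14} and Section~\ref{sec:def}).
Samorodnitsky~\cite{Sam01} proved that for bits the optimum of Delsarte's program is exponentially above the Gilbert--Varshamov bound.
So there is room below the ceiling, but a solution to the linear program is only a list of numbers and gives no way to communicate.

Our main result shows that part of this room can be used.
It holds in the \emph{commuting-operator model}, where the two parties act on one Hilbert space and every measurement of the sender commutes with every measurement of the receiver.
This model agrees with the tensor-product model of~\cite{BBG13} in finite dimensions, and is in general strictly stronger~\cite{Slo20}.
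In it, a shortage of short cycles yields a gain that is a \emph{power} of the shortage.

\section{Our results}

Write $\aqc(G)$ for the commuting-operator independence number of a graph~$G$, defined in Section~\ref{sec:def}.
In the commuting-operator model, $\aqc(H_{n,\delta})$ messages can be sent past the adversary with unique decoding and zero probability of error (Proposition~\ref{prop:protocol}).

Logarithms are in base~$2$, and $D(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$.
Put $\theta=1-1/k$ and fix $0<\delta<\theta$.
The Gilbert--Varshamov rate, in bits per symbol, is
\[
r=D(\delta\|\theta),
\]
which equals $1-h(\delta)$ when $k=2$.
For $u\in[\delta,\theta]$ and an integer $j\geq2$, let $u_j=\theta\big(1-(1-u/\theta)^j\big)$.
Define
\begin{equation}\label{eq:gamma}
\phi_j=\max_{\delta\leq u\leq\theta}\Big(D(\delta\|u_j)-jD(\delta\|u)\Big),
\qquad
\gamma=\min\Big\{\frac{r}{24},\ \min_{2\leq j\leq 9}\frac{\phi_j}{2j+1}\Big\}.
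\end{equation}

\begin{theorem}\label{thm:main}
Let $k\geq2$ and $0<\delta<1-1/k$.
Then $\gamma>0$, and for all sufficiently large~$n$,
\[
\aqc(H_{n,\delta})\geq\frac{1}{800}\,2^{(r+\gamma)n}.
\]
For $k=2$, the rate $r+\gamma$ satisfies
\begin{enumerate}
\item $r+\gamma=\frac{25}{24}\big(1-h(\delta)\big)$ for $\frac13\leq\delta<\frac12$;
\item $r+\gamma\geq 1-\frac9{10}h(\delta)-O(\delta)$ as $\delta\to0$.
\end{enumerate}
\end{theorem}

The protocols use neither feedback nor a noiseless side channel, and the adversary may know both the message and the transmitted word.
Shared randomness would be useless in this setting, since fixing it leaves an ordinary code.

The theorem has two limitations.
First, the optimal classical rate is unknown, so what we exceed is the Gilbert--Varshamov rate.
At each~$\delta$, either classical codes also exceed that rate, or commuting-operator entanglement increases the rate of worst-case error correction.
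In particular, no argument that remains valid for $\aqc$ can prove the Gilbert--Varshamov rate optimal.
Second, our measurements come from the regular representation of a possibly infinite group, and we do not obtain the theorem in the tensor-product model.
The end of Section~\ref{sec:lower} explains which finite quotients would suffice for that.

We deduce Theorem~\ref{thm:main} from two lemmas.
The first applies to any graph with few short cycles, and the second shows that $H_{n,\delta}$ is such a graph.
For vertices $x,y$ we write $x\simeq y$ if they are equal or adjacent.
Let $t_\ell(G)$ be the probability that independent uniformly random vertices $x_1,\dots,x_\ell$ satisfy $x_1\simeq x_2\simeq\dots\simeq x_\ell\simeq x_1$.

\begin{lemma}\label{lem:lower}
Let $G=(V,E)$ be a finite graph, and let $p>0$ be such that $|\{y: y\simeq x\}|\leq p|V|$ for every vertex~$x$.
Let $q\geq11$ be a prime such that
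\[
100\,q^{24}p\leq1\qquad\text{and}\qquad q^{2\ell-1}\,t_\ell(G)\leq p^{\ell-1}\quad\text{for }\ell=3,\dots,10.
\]
Then $\aqc(G)\geq q/(200p)$.
\end{lemma}

\begin{lemma}\label{lem:cycles}
Let $k\geq2$, $0<\delta<1-1/k$ and $p=2^{-rn}$.
Then $|\{y:y\simeq x\}|\leq pk^n$ for every vertex $x$ of~$H_{n,\delta}$, and for every $j\geq2$,
\[
t_{j+1}(H_{n,\delta})\leq p^{j}\,2^{-\phi_jn}.
\]
\end{lemma}

In Lemma~\ref{lem:lower} the greedy bound is $1/p$.
If $f$ is large, $p\leq1/f$ and $t_\ell(G)\leq p^{\ell-1}/f$ for $3\leq\ell\leq10$, then the lemma improves it by a factor $\Omega(f^{1/24})$.

The proof turns the choice of codewords into a heavily overdetermined system of linear equations over~$\F_q$, and then solves the system with operators.
The second step uses known ideas.
Cleve, Liu and Slofstra~\cite{CLS17} described operator solutions of linear systems by means of a group.
Slofstra and Zhang~\cite{SZ24} used small cancellation in such groups to solve systems attached to graphs of large girth, and Lemma~\ref{lem:solution} below is a variant of their result.
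Locally consistent linear systems play a similar role in lower bounds for semidefinite hierarchies~\cite{Gri01,Tul09}.
Our contribution is the first step: a linear system whose solutions avoid all collisions in a random codebook far denser than the greedy bound allows.

\section{The commuting-operator independence number of a graph}\label{sec:def}

A \emph{tracial algebra} is a unital $C^*$-algebra $\A$ with a positive linear functional $\tau$ such that $\tau(1)=1$ and $\tau(ab)=\tau(ba)$ for all $a,b\in\A$.
A \emph{measurement} in $\A$ is a finite family of projections that sum to~$1$.
Such projections are pairwise orthogonal.
The following definition is standard; see~\cite{MR16} for matrices and~\cite{PSSTW16} for the passage to traces.

\begin{definition}\label{def:aqc}
For a graph $G=(V,E)$, let $\aqc(G)$ be the largest $m$ for which some tracial algebra contains measurements $(P^i_x)_{x\in V}$, $i=1,\dots,m$, such that
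\[
P^i_xP^j_y=0\qquad\text{whenever $i\ne j$ and $x\simeq y$.}
\]
\end{definition}

If $\A=\C$, then each measurement selects one vertex, and we recover~$\alpha(G)$.
If $\A$ consists of $d\times d$ matrices, then the matrices $\rho=I/d$ and $\rho(x)_i=P^i_x/d$ satisfy the definition used in~\cite{BBG13}.

To see that Delsarte's bound applies, put $P_x=\sum_iP^i_x$.
These are projections with $\sum_xP_x=m\cdot1$.
The matrix with entries $\tau(P_xP_y)/m$ is positive semidefinite, entrywise nonnegative and zero on edges.
Its trace is $1$ and its entries sum to~$m$.
Hence $\aqc(G)$ is at most Schrijver's number $\vartheta'(G)$, which for $H_{n,\delta}$ equals Delsarte's bound~\cite{Sch79}.

\section{Entanglement-assisted error correction}

This section explains how Definition~\ref{def:aqc} gives a protocol.
The later proofs do not depend on it.

\paragraph{The model.}
The parties share a unit vector $\psi$ in a Hilbert space.
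For each message~$i$, the sender has a projective measurement $(A^i_x)_x$ whose outcomes are channel inputs.
For each channel output~$y$, the receiver has a projective measurement $(B^y_j)_j$ whose outcomes are messages.
Every $A^i_x$ commutes with every~$B^y_j$, and the outcomes $x$ and $j$ occur together with probability $\langle\psi,A^i_xB^y_j\psi\rangle$.

To send~$i$, the sender performs her $i$th measurement and transmits the outcome~$x$.
The receiver gets some~$y$, performs the measurement labeled~$y$ and announces its outcome.
Write $x\to y$ if the channel can turn $x$ into~$y$.
The protocol has \emph{zero error} if
\[
\langle\psi,A^i_xB^y_j\psi\rangle=0\qquad\text{whenever $i\neq j$ and $x\to y$.}
\]

\begin{proposition}\label{prop:protocol}
Let $G$ be a graph on the inputs of a channel such that $x\to y$ and $x'\to y$ imply $x\simeq x'$.
Then the channel has a zero-error commuting-operator protocol with $\aqc(G)$ messages.
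\end{proposition}

\begin{proof}
Take $(\A,\tau)$ and $P^i_x$ as in Definition~\ref{def:aqc}.
Form a Hilbert space from $\A$ with the inner product $\langle a,b\rangle=\tau(a^*b)$, by dividing out the null vectors and completing.
Let $\psi$ be the class of~$1$.
Since $\tau$ is a trace, left and right multiplication by projections of $\A$ act as projections on this space.
Left multiplications commute with right multiplications.

Let $A^i_x$ be left multiplication by~$P^i_x$.
For an output~$y$, the projections $Q_j=\sum_{x:\,x\to y}P^j_x$ are pairwise orthogonal, by the assumption on~$G$.
Add the remainder $1-\sum_jQ_j$ to $Q_1$, so that they form a measurement, and let $B^y_j$ be right multiplication by~$Q_j$.
If $x\to y$, then $P^i_x\leq Q_i$.
For $j\neq i$ we therefore have $\langle\psi,A^i_xB^y_j\psi\rangle=\tau(P^i_xQ_j)=0$.
\end{proof}

By the triangle inequality, the proposition applies to $H_{n,\delta}$ and the adversary who changes at most $\delta n/2$ symbols.

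\section{Preliminaries}

\paragraph{Notation.}
\begin{itemize}
\item The Hamming distance between strings $x$ and $y$ is $d(x,y)$.
\item For a prime $q$, we write $\Aff(\F_q^s)$ for the additive group of affine functions $\F_q^s\to\F_q$.
\item The \emph{girth} of a multigraph is the length of its shortest cycle, where two parallel edges form a cycle of length~$2$.
\end{itemize}

\paragraph{Complexes of groups.}
We need one theorem from geometric group theory.
Let $\mathcal Q$ be a finite partially ordered set with no chain of four elements.
Its \emph{order complex} $|\mathcal Q|$ has the chains of one, two and three elements as its vertices, edges and triangles.
A \emph{simple complex of groups} over $\mathcal Q$ consists of a group $G_\sigma$ for each $\sigma\in\mathcal Q$ and an injective homomorphism $G_\rho\to G_\sigma$ for each $\rho<\sigma$, compatible with composition.\footnote{The order is reversed in~\cite{BH99}.}
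Its \emph{direct limit} is the free product of the groups $G_\sigma$, modulo the relations that identify each element of $G_\rho$ with its image in $G_\sigma$ for $\rho<\sigma$.

The \emph{developed link} at $\sigma$ is the following graph.
Its lower vertices are the pairs $(\rho,gG_\rho)$, where $\rho<\sigma$ and $gG_\rho$ is a coset of the image of $G_\rho$ in~$G_\sigma$.
Its upper vertices are the elements $\nu>\sigma$.
Two lower vertices $(\rho,gG_\rho)$ and $(\rho',g'G_{\rho'})$ are joined if $\rho<\rho'$ and $gG_\rho\subseteq g'G_{\rho'}$.
Two upper vertices are joined if they are comparable, and every lower vertex is joined to every upper vertex.
Each edge of this graph determines a triangle of $|\mathcal Q|$ with a corner at~$\sigma$.
When the triangles are Euclidean, the \emph{length} of the edge is the angle at that corner.

The next statement is the two-dimensional case of the developability theorem \cite[Theorem~II.12.28]{BH99}, with nonpositive curvature expressed by the link condition \cite[II.5.2 and II.5.6]{BH99}.
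It extends a theorem of Gersten and Stallings~\cite{Sta91}.

\begin{theorem}[Bridson and Haefliger~\cite{BH99}]\label{thm:develop}
Consider a simple complex of groups over $\mathcal Q$, where $|\mathcal Q|$ is simply connected.
Give each triangle of $|\mathcal Q|$ a Euclidean metric, so that the metrics agree on common edges.
If every cycle in every developed link has length at least~$2\pi$, then every $G_\sigma$ maps injectively into the direct limit.
\end{theorem}

\section{Lower bounds on the commuting-operator independence number}\label{sec:lower}

This section proves Lemma~\ref{lem:lower}.
Each message will have $3q$ possible codewords, arranged in $q$ groups of three, and a variable in $\F_q$ will select one group.
The codebook is so dense that a codeword may be confusable with about $q^2$ others.
If the variables were independent, then about $q$ of those others would lie in selected groups.
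We impose linear relations that sort the possible collisions of a group into at most $q$ classes, of which at most two can occur at once.
One of the three codewords is then always safe to send.

We first describe the linear systems that we can solve.

\begin{definition}
Let $q$ be a prime.
An \emph{affine system} over $\F_q$ consists of a finite simple bipartite graph, whose two classes of vertices are called \emph{variables} and \emph{blocks}, and a nonconstant affine map $\pi_{C,i}:\F_q^3\to\F_q$ for every edge between a block $C$ and a variable~$i$.
We require that no two maps at the same block have proportional linear parts.

An \emph{operator solution} consists of measurements $(E^i_a)_{a\in\F_q}$ for the variables and $(F^C_w)_{w\in\F_q^3}$ for the blocks, all in one tracial algebra, such that for every edge $\{C,i\}$ and every $a\in\F_q$,
\begin{equation}\label{eq:solution}
E^i_a=\sum_{w:\ \pi_{C,i}(w)=a}F^C_w.
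\end{equation}
\end{definition}

\begin{lemma}\label{lem:solution}
Every affine system whose graph has girth at least $12$ has an operator solution.
\end{lemma}

Next we describe the codebooks.
Let $I$ be a finite set of integers, called \emph{messages}.
A \emph{codebook} in a graph $G=(V,E)$ is a map
\[
x:I\times\F_q\times\{1,2,3\}\to V.
\]
We call $(j,b,c)$ an \emph{index}, and say that it belongs to the message $j$ and to the \emph{block}~$(j,b)$.
A \emph{conflict} is an unordered pair of indices $v,v'$ that belong to different messages and satisfy $x(v)\simeq x(v')$.

The \emph{incidence graph} of the codebook is a bipartite multigraph on the messages and the blocks.
It has an \emph{ownership edge} between $j$ and $(j,b)$ for all $j$ and~$b$.
For each conflict $\{(i,a,c'),(j,b,c)\}$ with $i<j$, it has a \emph{conflict edge} between the message $i$ and the block~$(j,b)$.
The codebook is \emph{sparse} if its incidence graph has girth at least $12$ and every index lies in at most $q\lfloor q/3\rfloor$ conflicts.

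\begin{lemma}\label{lem:codebook}
Under the hypotheses of Lemma~\ref{lem:lower}, the graph $G$ has a sparse codebook with at least $q/(200p)$ messages.
\end{lemma}

We combine these two lemmas first and prove them afterwards.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Take the sparse codebook given by Lemma~\ref{lem:codebook}.
We make its incidence graph, which is simple, into an affine system with the messages as variables.

Fix disjoint sets $T_1,T_2,T_3\subseteq\F_q$ of size $\lfloor q/3\rfloor$, and consider a block $C=(j,b)$.
On its ownership edge put
\[
\pi_{C,j}(s,y,z)=s.
\]
Every other edge at $C$ comes from a conflict $\{(i,a,c'),(j,b,c)\}$ with $i<j$.
Give this edge a label $(\kappa,\lambda)\in T_c\times\F_q$, in such a way that different edges at $C$ have different labels.
This is possible because each index $(j,b,c)$ lies in at most $|T_c\times\F_q|$ conflicts.
On this edge put
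\begin{equation}\label{eq:gadget}
\pi_{C,i}(s,y,z)=a+\lambda(s-b)+\kappa^2+y\kappa+z.
\end{equation}
The linear parts at $C$ are $(1,0,0)$ and distinct vectors of the form $(\lambda,\kappa,1)$, so no two are proportional.
By Lemma~\ref{lem:solution}, the system has an operator solution $(E^i_a)$, $(F^C_w)$.

For $(y,z)\in\F_q^2$, the polynomial $X^2+yX+z$ has at most two roots.
We can therefore choose $c(y,z)\in\{1,2,3\}$ such that it has no root in~$T_{c(y,z)}$.
For each index, define the projection
\[
P_{j,b,c}=\sum_{(y,z):\ c(y,z)=c}F^{(j,b)}_{(b,y,z)}.
\]
Equation~\eqref{eq:solution} for the ownership edge gives $P_{j,b,1}+P_{j,b,2}+P_{j,b,3}=E^j_b$.
Hence $P_{j,b,c}\leq E^j_b$, and for each $j$ the family $(P_{j,b,c})_{b,c}$ is a measurement.

Now consider a conflict $\{(i,a,c'),(j,b,c)\}$ with $i<j$.
Let $C=(j,b)$ and let $(\kappa,\lambda)$ be the label of its edge.
If $c(y,z)=c$, then $\kappa^2+y\kappa+z\neq0$, because $\kappa\in T_c$.
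By~\eqref{eq:gadget}, this means that $\pi_{C,i}(b,y,z)\neq a$.
Equation~\eqref{eq:solution} for the conflict edge now gives
\[
P_{j,b,c}\leq\sum_{w:\ \pi_{C,i}(w)\neq a}F^C_w=1-E^i_a.
\]
Since $P_{i,a,c'}\leq E^i_a$, the projections $P_{i,a,c'}$ and $P_{j,b,c}$ are orthogonal.

Finally, for a vertex $v$, let $P^j_v$ be the sum of the $P_{j,b,c}$ with $x(j,b,c)=v$.
These measurements satisfy Definition~\ref{def:aqc}, so $\aqc(G)\geq|I|\geq q/(200p)$.
\end{proof}

To find a sparse codebook, we choose one at random and delete a few messages.

\begin{proof}[Proof of Lemma~\ref{lem:codebook}]
Let $m=\lfloor q/(100p)\rfloor$.
By hypothesis,
\[
mp\leq q/100\qquad\text{and}\qquad m\geq q^{25}.
\]
Take $I=\{1,\dots,m\}$ and choose the $3qm$ codewords independently and uniformly from~$V$.
If $\ell$ given pairs of indices form a forest, then they are all conflicts with probability at most~$p^\ell$.
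This follows by revealing the codewords of each tree from a root outwards.

\medskip\noindent\emph{Indices in many conflicts.}
Put $K=q\lfloor q/3\rfloor$.
Since $q\geq11$, we have $K\geq q^2/4$ and $K\geq3q$.
Call an index \emph{overloaded} if it lies in more than $K$ conflicts.
This happens with probability at most
\[
\binom{3qm}{K}p^K\leq\Big(\frac{3e\,qmp}{K}\Big)^K\leq(0.12\,e)^K\leq3^{-3q}.
\]
The expected number of overloaded indices is thus at most $3qm\cdot3^{-3q}<0.001m$.

\medskip\noindent\emph{Short cycles give rings.}
Define a \emph{ring} to be a cyclic sequence of $\ell\geq2$ ordered pairs of indices $(v_1,v_1'),\dots,(v_\ell,v_\ell')$, called \emph{junctions}, with the following properties.
\begin{itemize}
\item The pairs $\{v_1',v_2\},\{v_2',v_3\},\dots,\{v_\ell',v_1\}$ are distinct conflicts.
\item Different junctions have no index in common. The two indices of one junction may be equal.
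\item Each junction is marked \emph{wide} or \emph{narrow}, and there are at most five of each kind.
The indices of a wide junction belong to the same message, and those of a narrow junction belong to the same block.
\end{itemize}

We claim that a codebook without rings has an incidence graph of girth at least~$12$.
Otherwise, let $Z$ be a shortest cycle.
As the graph is bipartite, $Z$ has at most five messages and at most five blocks.
The ownership edges form disjoint stars, and every conflict edge joins two different stars.
So $Z$ has at least two conflict edges.
Removing them cuts $Z$ into paths, each of which is either a single block or a message together with at most two of its own blocks.

Each such path lies between two consecutive conflict edges of~$Z$.
Take from each of these two conflicts the index at the end where its edge meets the path.
This gives a wide junction if the path contains a message, and a narrow junction if it is a single block.
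Different wide junctions have different messages, and different narrow junctions have different blocks.
Moreover, if a path is the single block $(j,b)$, then $j$ is not on~$Z$.
Indeed, no conflict edge joins $j$ to $(j,b)$, so their ownership edge would be a chord giving a shorter cycle.
Thus different junctions have no index in common.
We have found a ring, which proves the claim.

\medskip\noindent\emph{Counting rings.}
First consider rings in which some junction has two different indices.
Their $\ell$ conflicts form a union of disjoint paths, and so occur with probability at most~$p^\ell$.
There are at most $9q^2m$ choices for a wide junction and at most $9qm$ for a narrow one.
After multiplication by~$p$, these numbers are at most $0.09q^3$ and $0.09q^2$.
With at most five junctions of each kind, the expected number of such rings is at most
\[
q^{5\cdot3+5\cdot2}\sum_{\ell\geq2}2^\ell(0.09)^\ell<0.04\,q^{25}\leq0.04\,m.
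\]

In the remaining rings, every junction consists of a single index.
Then $\ell\geq3$, since the conflicts are distinct, and $\ell\leq10$.
Ignoring the marks, the expected number of these rings is at most
\[
\sum_{\ell=3}^{10}(3qm)^\ell\,t_\ell(G)
\leq\sum_{\ell=3}^{10}3^\ell m\Big(\frac{mp}{q}\Big)^{\ell-1}
\leq3m\sum_{\ell\geq3}(0.03)^{\ell-1}<0.003\,m.
\]

Hence some codebook has fewer than $0.05m$ overloaded indices and rings in total.
Delete the message of each overloaded index, and one message involved in each ring.
What remains is a sparse codebook with at least $0.95m\geq q/(200p)$ messages.
\end{proof}

It remains to solve affine systems of large girth.
We glue the groups of affine functions together along the maps $\pi_{C,i}$ and show that the constant functions survive.

\begin{proof}[Proof of Lemma~\ref{lem:solution}]
Let $\mathcal Q$ consist of the variables, the blocks and one further element~$o$.
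Let $o$ be smaller than every other element, and let $i<C$ when the variable $i$ is adjacent to the block~$C$.
Then $|\mathcal Q|$ is the cone over the graph of the system, and is therefore simply connected.
Put
\[
G_o=\F_q,\qquad G_i=\Aff(\F_q),\qquad G_C=\Aff(\F_q^3).
\]
Embed $G_o$ in the other groups as the constant functions, and map $G_i$ to $G_C$ by $f\mapsto f\circ\pi_{C,i}$.
The latter map is injective because $\pi_{C,i}$ is surjective, and it preserves constants.
So this is a simple complex of groups.

Make the triangles $o<i<C$ congruent Euclidean triangles, with angles $\pi/6$ at~$o$,\ $\pi/2$ at~$i$ and $\pi/3$ at~$C$.
We check the three kinds of developed links.
\begin{enumerate}
\item The link at $o$ is the graph of the system.
Its cycles have at least $12$ edges, each of length~$\pi/6$.
\item The link at $i$ is the complete bipartite graph between the cosets of $G_o$ in $G_i$ and the blocks adjacent to~$i$.
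Its cycles have at least $4$ edges, each of length~$\pi/2$.
\item The link at $C$ is the bipartite graph of inclusions between the cosets of $G_o$ in $G_C$ and the cosets of the subgroups $G_i$ with $i<C$.
In a cycle with four edges, two different cosets of $G_o$ would both lie in a coset of $G_i$ and in a coset of $G_{i'}$, for some $i\neq i'$.
Their difference would give a nonconstant function in $G_i\cap G_{i'}$.
This is impossible, since $\pi_{C,i}$ and $\pi_{C,i'}$ have non-proportional linear parts.
So the cycles have at least $6$ edges, each of length~$\pi/3$.
\end{enumerate}
In all cases the length of a cycle is at least $2\pi$.
By Theorem~\ref{thm:develop}, each $G_\sigma$ embeds in the direct limit~$\Gamma$.

Let $J\in\Gamma$ be the image of the constant function~$1$.
It has order~$q$.
It is central, because $\Gamma$ is generated by abelian subgroups that all contain~$J$.
Let $C^*_r(\Gamma)$ be the $C^*$-algebra generated by the left regular representation of~$\Gamma$.
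It has a tracial state $\tau_0$ that vanishes on every group element other than the identity.
With $\omega=e^{2\pi\sqrt{-1}/q}$, the element
\[
\Pi=\frac1q\sum_{t=0}^{q-1}\omega^{-t}J^t
\]
is a central projection with $J\Pi=\omega\Pi$ and $\tau_0(\Pi)=1/q$.
Thus $\A=\Pi\,C^*_r(\Gamma)$ is a tracial algebra with unit $\Pi$ and trace $q\tau_0$.

Let $\sigma$ be a variable or a block, and write $G_\sigma=\Aff(W)$, where $W$ is $\F_q$ or~$\F_q^3$.
For $f\in G_\sigma$, let $U^\sigma_f\in\A$ be $\Pi$ times the image of $f$ in~$\Gamma$.
This is a unitary representation of a finite abelian group, in which the constant function $1$ acts as the scalar~$\omega$.
The characters of $\Aff(W)$ that send $1$ to $\omega$ are exactly the maps $f\mapsto\omega^{f(w)}$ with $w\in W$.
By Fourier inversion, there is a unique measurement $(M^\sigma_w)_{w\in W}$ in $\A$ such that
\[
U^\sigma_f=\sum_{w\in W}\omega^{f(w)}M^\sigma_w\qquad\text{for all }f\in G_\sigma.
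\]
Put $E^i_a=M^i_a$ and $F^C_w=M^C_w$.
For an edge $\{C,i\}$, the relations of $\Gamma$ give $U^i_f=U^C_{f\circ\pi_{C,i}}$ for all $f\in G_i$.
In other words,
\[
\sum_{a\in\F_q}\omega^{f(a)}E^i_a=\sum_{a\in\F_q}\omega^{f(a)}\sum_{w:\ \pi_{C,i}(w)=a}F^C_w .
\]
Uniqueness now gives~\eqref{eq:solution}.
\end{proof}

The last part of this proof uses only that $J\neq1$.
If $J$ stays nontrivial in some finite quotient of~$\Gamma$, then the group algebra of that quotient gives a solution by matrices, and hence a protocol in the model of~\cite{BBG13}.
We do not know whether the groups that arise from our codebooks have such quotients.

\section{Upper bounds on the density of short cycles}

We now prove Lemma~\ref{lem:cycles} and complete the proof of Theorem~\ref{thm:main}.
The idea is to compare a step in $H_{n,\delta}$ with random noise.
After several noisy steps, a return to the neighborhood of the starting point is exponentially unlikely.

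\begin{proof}[Proof of Lemma~\ref{lem:cycles}]
For $u\in[\delta,\theta]$, let
\[
W_u(x,y)=\Big(\frac{u}{k-1}\Big)^{d(x,y)}(1-u)^{n-d(x,y)}.
\]
This is the probability of obtaining $y$ from $x$ when each symbol, independently with probability~$u$, is replaced by a uniformly random different symbol.
Since $u\leq\theta$, it is a nonincreasing function of $d(x,y)$.
For $x\simeq y$ we therefore have
\begin{equation}\label{eq:compare}
\frac{k^{-n}}{W_u(x,y)}\leq\Big(\frac\theta u\Big)^{\delta n}\Big(\frac{1-\theta}{1-u}\Big)^{(1-\delta)n}=p\,2^{nD(\delta\|u)}.
\end{equation}
Take $u=\delta$, multiply by $W_\delta(x,y)$ and sum over $y\simeq x$.
This gives $|\{y:y\simeq x\}|\leq pk^n$.

For the second claim, apply~\eqref{eq:compare} to the first $j$ steps of a closed walk $x_0\simeq x_1\simeq\dots\simeq x_j\simeq x_0$.
We obtain
\[
t_{j+1}(H_{n,\delta})\leq p^j\,2^{jnD(\delta\|u)}\;\Pr\big[d(X_0,X_j)\leq\delta n\big],
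\]
where $X_0$ is uniform and $X_0,\dots,X_j$ is a Markov chain with transition matrix~$W_u$.
One step of this chain leaves a symbol alone with probability $1-u/\theta$, and otherwise resamples it uniformly from the whole alphabet.
So $d(X_0,X_j)$ is binomial with parameters $n$ and $u_j$.
Since $u_j\geq u\geq\delta$, the Chernoff bound shows that the probability above is at most $2^{-nD(\delta\|u_j)}$.
Optimizing over $u$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $r>0$.
Taking $u=\delta$ in~\eqref{eq:gamma} gives $u_j>\delta$ for $j\geq2$, and hence $\phi_j\geq D(\delta\|u_j)>0$.
So $\gamma>0$.

For large $n$, Bertrand's postulate gives a prime $q\geq11$ with $2^{\gamma n}/4\leq q\leq2^{\gamma n}/2$.
Put $p=2^{-rn}$.
Since $24\gamma\leq r$, we have $100q^{24}p\leq100\cdot2^{-24}<1$.
For $2\leq j\leq9$ we have $(2j+1)\gamma\leq\phi_j$, so Lemma~\ref{lem:cycles} gives $q^{2j+1}t_{j+1}(H_{n,\delta})\leq p^j$.
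Lemma~\ref{lem:lower} now yields
\[
\aqc(H_{n,\delta})\geq\frac{q}{200p}\geq\frac1{800}\,2^{(r+\gamma)n}.
\]

Let $k=2$ and $1/3\leq\delta<1/2$, and put $\rho=1-2\delta\leq1/3$.
For $u=\delta$ we have $u_j=(1-\rho^j)/2$.
Using $\log(1+t)\leq t\log e$, we get
\[
\phi_j\geq r-\delta\log(1-\rho^j)-(1-\delta)\log(1+\rho^j)\geq r-\rho^{j+1}\log e .
\]
Pinsker's inequality gives $r\geq\frac12\rho^2\log e$, so $\phi_j\geq(1-2\rho^{j-1})\,r$.
The factor $1-2\rho^{j-1}$ is at least $1/3$ for $j=2$, at least $7/9$ for $j=3$ and at least $25/27$ for $j\geq4$.
For all $2\leq j\leq9$ it exceeds $(2j+1)/24$.
Hence $\gamma=r/24$, which is item~1.

Finally, let $k=2$ and $\delta\to0$.
Take $u=\sqrt\delta$, so that $u_j=j\sqrt\delta+O(\delta)$.
From
\[
D(\delta\|v)=-h(\delta)+\delta\log\frac1v+(1-\delta)\log\frac1{1-v}
\]
and $h(\delta)=\delta\log(1/\delta)+O(\delta)$, we find
\[
D(\delta\|u)=\sqrt\delta\,\log e-\tfrac12h(\delta)+O(\delta),
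\qquad
D(\delta\|u_j)=j\sqrt\delta\,\log e-\tfrac12h(\delta)+O(\delta).
\]
Thus $\phi_j\geq\frac{j-1}2h(\delta)-O(\delta)$ for $2\leq j\leq9$.
We have $\frac{j-1}{2(2j+1)}\geq\frac1{10}$ for all $j\geq2$, while $r/24$ tends to $1/24$.
It follows that $\gamma\geq\frac1{10}h(\delta)-O(\delta)$, which is item~2.
\end{proof}

\end{document}
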